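\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{cond}{Condition}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\I}{\mathcal I}
\newcommand{\U}{\mathcal U}
\newcommand{\X}{\mathcal X}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Gaussian Quadratic Discrimination under Moderate Dimension:\\
Local Minimax Error and a Phase Transition in the Hard Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider classification between two Gaussian populations when the dimension $p$ and the sample sizes satisfy $p/n_i\to c_i\in(0,1)$. The means and the pooled covariance matrix are unrestricted, and the eigenvalues of $\Sigma_1^{-1}\Sigma_2$ stay away from zero and infinity. When the traces of the powers of the standardized covariance difference, divided by $\sqrt p$, converge, we find the exact local asymptotic minimax error over all classifiers. It is $\Phi(-\Delta/2)$, where $\Delta^2$ is an explicit series in the limiting traces. One data-driven rule, which combines several Mahalanobis distances, attains this error for every such spectrum. We apply the result to the ``hard'' case of Yang and Cheng. If a number of eigenvalues proportional to $\sqrt p$ cluster at $\lambda\ne1$ and the others equal one, then the gap to the Bayes rule can be closed in the minimax sense if and only if $|(1-c_1)\lambda-1|\ge\sqrt{c_1+c_2-c_1c_2}$. Otherwise we give the size of the gap in closed form.
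\end{abstract}

\section{Introduction}

Let $x_1,\dots,x_{n_1}$ be a sample from $N_p(\mu_1,\Sigma_1)$ (class 1), and let $y_1,\dots,y_{n_2}$ be an independent sample from $N_p(\mu_2,\Sigma_2)$ (class 2). A classifier $\varphi$ uses these data to label a new observation $z$. Its misclassification rate is
\[
R(\varphi)=\tfrac12\,[\pr_{2|1}+\pr_{1|2}],
\]
where $\pr_{i|j}$ is the probability of assigning an observation from class $j$ to class $i$, averaged over the training data. We work under moderate dimension: $p/n_i\to c_i\in(0,1)$, and no sparsity is assumed.

Yang and Cheng \cite{YC} showed that plug-in quadratic discriminant analysis (QDA) can degenerate to random guessing in this regime. They repaired it by rescaling the quadratic forms and recentering the log-determinants. The resulting generalized QDA matches the Bayes rule when the populations are very close or very far apart. In between lies their ``hard'' case, in which about $\sqrt p$ eigenvalues of $\Sigma_1^{-1}\Sigma_2$ differ from one and a positive gap remains. They narrowed this gap in simulations by screening coordinates, in examples where the differences lie along coordinate axes. This leaves open how much of the gap is due to their rule and how much is unavoidable without such structure.

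Existing optimality results for QDA concern rates and consistency. Cai and Zhang \cite{CZ} proved that the minimax excess error without structural assumptions is at least of order $(p/n)\wedge1$, and found nearly optimal rates under sparsity. Wang, Wu and Yao \cite{WWY} determined regions of success and failure in a rare and weak signal model. Exact limiting errors are known for particular rules, including regularized QDA \cite{EKC}, a rule optimized within a parametric family for finitely many spikes \cite{SKA}, and the non-sparse classifiers of \cite{AY}. These formulas do not bound the error of other procedures. A related line of work studies tests for a single spike in $\Sigma_1^{-1}\Sigma_2$. Johnstone and Onatski \cite{JO}, extending \cite{OMH}, derived the power envelope of invariant tests when the spike is too weak to produce an outlying sample eigenvalue.

We determine the best error over all classifiers as a function of the spectrum. Put $n=n_1+n_2$, $\pi_i=\lim n_i/n$, $\gamma=\lim p/n$ and
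\[
\kappa=1-\gamma,\qquad \theta_*^2=\frac{c_1+c_2}{\kappa}=\frac{\gamma}{\kappa\pi_1\pi_2},\qquad
\Sigma=\pi_1\Sigma_1+\pi_2\Sigma_2 .
\]
Assume that the eigenvalues of $\Sigma_1^{-1}\Sigma_2$ stay in a compact subset of $(0,\infty)$, and that $p^{-1/2}\tr\{\Sigma^{-1}(\Sigma_2-\Sigma_1)\}^\ell$ has a finite limit $\tau_\ell$ for each $\ell$. Our main result is that the minimax error over shrinking neighborhoods of $(\tau_\ell)$, with the means and $\Sigma$ unrestricted, equals
\begin{equation}\label{Delta}
\Phi(-\Delta/2),\qquad
\Delta^2=\frac\kappa2\sum_{\ell=1}^\infty\frac{\tau_\ell^2}{\theta_*^{2\ell-2}}\in[0,\infty].
\end{equation}
A single rule attains this error without knowing the $\tau_\ell$.

For example, suppose that $\rho\sqrt p$ eigenvalues of $\Sigma_1^{-1}\Sigma_2$ equal $\lambda\neq1$ and the others equal one. The Bayes error then tends to zero. With $\theta=(\lambda-1)/(\pi_1+\pi_2\lambda)$, the series is geometric and gives
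\begin{equation}\label{single}
\Delta^2=\frac{\kappa\rho^2\theta^2}{2(1-\theta^2/\theta_*^2)}
\quad\text{if }\lambda_-<\lambda<\lambda_+,\qquad
\lambda_\pm=\frac{1\pm\sqrt{c_1+c_2-c_1c_2}}{1-c_1},
\end{equation}
and $\Delta=\infty$ otherwise. The numbers $\lambda_\pm$ are the thresholds at which a spike of a Fisher matrix produces an outlier \cite{WY,JO}, the two-sample form of the transition in \cite{BBP}. Between them, classification beats random guessing but cannot reach the Bayes rule. At and beyond them, the gap disappears.

The lower bound is the harder half of the problem. The number of spikes diverges, so the likelihood ratio limits of \cite{JO,OMH} do not apply. The general linear group is not amenable, so we also cannot restrict attention to affine invariant rules. We use the triangular group instead, and design a prior whose posterior is nearly affine invariant. This strategy goes back to the work of Giri, Kiefer and Stein \cite{GKS} on Hotelling's test. We then move the law of $z$ continuously from one class to the other and bound how fast any classifier can respond.

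Section \ref{sec:meth} introduces the rule. Section \ref{sec:rate} states the misclassification results, and Section \ref{sec:num} evaluates them on the examples of \cite{YC}. All proofs are in Appendix \ref{app}.

\section{Methodology -- Stacking Mahalanobis Distances}\label{sec:meth}

Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $\Sigma_1^{-1}\Sigma_2$. The eigenvalues of $\Sigma^{-1}(\Sigma_2-\Sigma_1)$ are then $\theta_a=(\lambda_a-1)/(\pi_1+\pi_2\lambda_a)$. We use three conditions.

\begin{cond}[Population]\label{c1}
Both classes are Gaussian, and $C_0^{-1}\le\lambda_a\le C_0$ for all $a$, where $C_0>1$ is fixed.
\end{cond}
\begin{cond}[Dimensionality]\label{c2}
$p/n_i\to c_i\in(0,1)$ for $i=1,2$.
\end{cond}
\begin{cond}[Spectrum]\label{c3}
For every $\ell\ge1$, $\tau_{\ell,p}:=p^{-1/2}\sum_a\theta_a^\ell\to\tau_\ell\in\mathbb R$.
\end{cond}

\begin{rmk}\label{r1}
Under Condition \ref{c1}, Condition \ref{c3} holds along a subsequence whenever $\tau_{1,p}$ and $\tau_{2,p}$ are bounded. The rank of $\Sigma_2-\Sigma_1$ is not restricted. The two conditions imply that $p^{-1/2}\sum_a\theta_a^2\delta_{\theta_a}$ converges weakly to a finite measure $\omega$ with $\int\theta^\ell d\omega=\tau_{\ell+2}$, and that $\sum_a|\theta_a|=O(p^{3/4})$.
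\end{rmk}

\subsection{Joint behavior of the distances}

Let $r=\lfloor\sqrt n\rfloor$. From each class, set aside $r$ observations for calibration and another $r$ for validation. Let $\bar x,\bar y,S_1,S_2$ be the means and covariance matrices of the remaining data, which we call the main sample. For $0<\alpha<1$ define
\[
D_\alpha(z)=(z-\bar x)^T\{\alpha S_1+(1-\alpha)S_2\}^{-1}(z-\bar x).
\]
Such mixtures of $S_1$ and $S_2$ appear in Friedman's regularized discriminant analysis \cite{Fr}. We will use many values of $\alpha$ at once.

For $t\in[1,2]$ and $u\in(-1/\pi_1,1/\pi_2)$, an interval that contains $[-\theta_*,\theta_*]$, put
\[
d_t(u)=1+(t-1-\pi_2)u,\qquad w_t(u)=\frac1{d_t(u)}-\kappa,\qquad K(u,u')=\frac1{1-uu'/\theta_*^2}.
\]
After a linear change of coordinates we have $\Sigma=I$ and $\Sigma_i=\diag(d_i(\theta_a))$. We call these standard coordinates. A direct calculation gives
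\begin{equation}\label{ident}
\sum_{i=1}^2\pi_i\{1-\kappa d_i(u)\}\,d_i(u')=\gamma\,(1-uu'/\theta_*^2).
\end{equation}
Both $w_1$ and $w_2$ are positive on $\U=(-c_2/\kappa,\,c_1/\kappa)\subset(-\theta_*,\theta_*)$. Write $\bar w=\pi_1w_1+\pi_2w_2$. The map $\alpha(u)=\pi_1w_1(u)/\bar w(u)$ is an increasing bijection from $\U$ onto $(0,1)$. For $u\in\U$ set
\[
\xi_u(z)=\frac{\kappa\gamma}{\bar w(u)\sqrt p}\,D_{\alpha(u)}(z),\qquad
g(u)=\tau_1+\frac u{\theta_*^2}\int K(u,\theta)\,d\omega(\theta).
\]
The integrand is bounded, by \eqref{ident}. Finally, let $\delta^2=(\mu_2-\mu_1)^T\Sigma^{-1}(\mu_2-\mu_1)$.

\begin{thm}\label{t:clt}
Assume Conditions \ref{c1}--\ref{c3} and $\delta=O(1)$. Fix distinct $u_1,\dots,u_L\in\U$, and write $g_L=(g(u_j))_j$ and $K_L=(K(u_j,u_l))_{j,l}$. After subtracting a vector that depends only on the parameters and the main sample, the conditional law of $(\xi_{u_j}(z))_{j\le L}$ given that sample converges in probability to
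\[
N(0,\,2K_L/\kappa)\ \text{ in class 1},\qquad N(g_L,\,2K_L/\kappa)\ \text{ in class 2}.
\]
The conditional moments of order at most four also converge.
\end{thm}

\subsection{The stacked QDA}

In the limit, the distances are Gaussian with a common covariance matrix. Fisher's linear rule is therefore the right way to combine them. This is an instance of stacking \cite{Wo}. Let $\alpha_1,\alpha_2,\ldots=\frac12,\frac14,\frac34,\dots$ list the dyadic rationals in $(0,1)$.

\begin{itemize}
\item \textbf{Step 1.} For $1\le L\le r$, let $\varphi_L$ be Fisher's linear rule with midpoint threshold for the features $(D_{\alpha_1},\dots,D_{\alpha_L})$, fitted on the calibration data. Use the Moore--Penrose inverse if needed.
\item \textbf{Step 2.} Let $\varphi_0$ choose class 2 when $(\bar y-\bar x)^T(S_1+S_2)^{-1}\{z-(\bar x+\bar y)/2\}>0$.
\item \textbf{Step 3.} Let $\hat\varphi$ be the first of $\varphi_0,\dots,\varphi_r$ with the smallest validation error.
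\end{itemize}

We call $\hat\varphi$ the stacked QDA. It is affine invariant. One simultaneous diagonalization of $S_1$ and $S_2$ yields all of its features.

\section{Misclassification Rate Results}\label{sec:rate}

\subsection{The local minimax error}

Our first result bounds the error of the stacked QDA. We use the convention $\Phi(-\infty)=0$.

\begin{prop}\label{p:up}
Under Conditions \ref{c1}--\ref{c3}, $\limsup_p R(\hat\varphi)\le\Phi(-\Delta/2)$ for arbitrary means, where $\Delta$ is given by \eqref{Delta}. If also $\delta\to\infty$, then $R(\hat\varphi)\to0$.
\end{prop}

For the converse, take $k=O(\sqrt p)$ numbers $\vartheta_1,\dots,\vartheta_k$ in a fixed compact subset of $(-1/\pi_1,1/\pi_2)$, such that $p^{-1/2}\sum_{a\le k}\delta_{\vartheta_a}$ converges weakly to a measure $\nu$. Let $\mathcal H_p$ be the set of Gaussian pairs whose eigenvalues can be ordered so that
\[
|\theta_a-\vartheta_a|\le p^{-1/5}\quad(a\le k),\qquad\theta_a=0\quad(a>k).
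\]
Every sequence from $\mathcal H_p$ has $\tau_\ell=\int\theta^\ell d\nu$. Write $\Delta_\nu$ for the corresponding value of $\Delta$. If $\nu$ has compact support in $(-\theta_*,\theta_*)$, then
\begin{equation}\label{Dnu}
\Delta_\nu^2=\frac\kappa2\iint\frac{\theta\theta'}{1-\theta\theta'/\theta_*^2}\,d\nu(\theta)\,d\nu(\theta').
\end{equation}
Infima over $\varphi$ always range over all classifiers, including randomized ones.

\begin{prop}\label{p:low}
Assume Condition \ref{c2} and $\max_a|\vartheta_a|\le\theta_0$ for a fixed $\theta_0<\theta_*$. Then
\[
\liminf_{p\to\infty}\ \inf_\varphi\ \sup_{\mathcal H_p}R(\varphi)\ge\Phi(-\Delta_\nu/2).
\]
This remains true if both means are known to be zero.
\end{prop}

The two bounds yield the main theorem. Let $\mathcal N_p(\epsilon)$ consist of all pairs that satisfy Condition \ref{c1} and have $|\tau_{\ell,p}-\tau_\ell|\le\epsilon$ for $1\le\ell\le1/\epsilon$.

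\begin{thm}\label{t:main}
Let $(\tau_\ell)$ arise from a sequence of populations satisfying Conditions \ref{c1}--\ref{c3}. Then
\[
\lim_{\epsilon\downarrow0}\liminf_{p\to\infty}\ \inf_\varphi\sup_{\mathcal N_p(\epsilon)}R(\varphi)
=\lim_{\epsilon\downarrow0}\limsup_{p\to\infty}\sup_{\mathcal N_p(\epsilon)}R(\hat\varphi)
=\Phi(-\Delta/2).
\]
\end{thm}

\begin{rmk}
The suprema leave $\Sigma$ unrestricted. Knowing that $\Sigma$ is well conditioned, or that the differences lie along coordinate axes, may permit a smaller error. Our lower bounds do not cover those smaller classes. For affine invariant rules, however, they already hold over pairs with $\Sigma_1=I$ and $\Sigma_2$ diagonal. Unlike \cite{YC}, we treat Gaussian populations only.
\end{rmk}

\subsection{Comparison with the Bayes rule and the generalized QDA}

When $\nu\{\theta\ne0\}>0$, the covariance matrices in $\mathcal H_p$ differ as in the hard case of \cite{YC}. The next theorem says when the gap can be closed. The values $\theta=\pm\theta_*$ correspond to $\lambda=\lambda_\pm$.

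\begin{thm}\label{t:hard}
Assume Condition \ref{c2} and $\nu\{\theta\neq0\}>0$. Then the Bayes error tends to zero uniformly over $\mathcal H_p$.
\begin{itemize}
\item[(i)] \textbf{\emph{[Subcritical case]}} If $\max_a|\vartheta_a|\le\theta_0$ for a fixed $\theta_0<\theta_*$, then
\[
\inf_\varphi\sup_{\mathcal H_p}R(\varphi)\to\Phi(-\Delta_\nu/2)\in(0,\tfrac12).
\]
\item[(ii)] \textbf{\emph{[Critical or supercritical case]}} If $\nu\{|\theta|\ge\theta_*\}>0$, then $\inf_\varphi\sup_{\mathcal H_p}R(\varphi)\to0$.
\end{itemize}
In both cases $\sup_{\mathcal H_p}R(\hat\varphi)$ has the same limit.
\end{thm}

\begin{rmk}
Corollary 3.2(iii) of \cite{YC} assigns a positive limiting error to the Bayes rule in the hard case, and their Theorem 3.2 assumes that a limiting variance $\psi_0^2$ is nonzero. When only $O(\sqrt p)$ eigenvalues differ from one, their formula gives $\psi_0=0$. The gap is then the whole error of the data-based rule.
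\end{rmk}

Now take equal means. For sequences from $\mathcal H_p$, Theorem 3.1 of \cite{YC}, applied in standard coordinates, shows that the error of the generalized QDA converges to
\begin{equation}\label{RG}
R^G=\tfrac12\big[\Phi(-T/\psi)+\Phi(-\widetilde T/\psi)\big],\qquad
\psi^2=\frac{2c_1}{1-c_1}+\frac{2c_2}{1-c_2}.
\end{equation}
Here $T=\int(\lambda^{-1}-1+\log\lambda)\,d\nu$ and $\widetilde T=\int(\lambda-1-\log\lambda)\,d\nu$, with $\lambda=d_2(\theta)/d_1(\theta)$.

\begin{coro}\label{coro}
Under Condition \ref{c2}, $R^G>\Phi(-\Delta_\nu/2)$ unless $\lambda\in\{1-c_2,\ 1,\ (1-c_1)^{-1}\}$ for $\nu$-almost every $\theta$.
\end{coro}

\section{Numerical Illustration}\label{sec:num}

Cases 5 and 6 of \cite{YC} have equal means, $c_1=c_2$, and about $3\sqrt p$ eigenvalues equal to $4$ and $5$, respectively. Table \ref{tab} evaluates \eqref{single} and \eqref{RG} for these spectra. The entries are limits computed from the formulas. We have not studied the finite-sample behavior of $\hat\varphi$.

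\begin{table}[ht]
\centering
\begin{tabular}{cccccc}
\toprule
&&\multicolumn{2}{c}{$\lambda=4$}&\multicolumn{2}{c}{$\lambda=5$}\\
$c_1=c_2$&$\lambda_+$&generalized QDA&minimax&generalized QDA&minimax\\
\midrule
0.3&2.45&0.036&0&0.016&0\\
0.5&3.73&0.089&0&0.056&0\\
0.8&9.90&0.215&0.073&0.154&0.029\\
\bottomrule
\end{tabular}
\caption{\small\it Limiting misclassification rates. The Bayes error tends to zero throughout.}\label{tab}
\end{table}

At ratios $0.3$ and $0.5$, the whole gap can be removed without using the coordinate axes. At ratio $0.8$, most of it can be removed and the remainder is unavoidable over $\mathcal H_p$.

\appendix
\section{Proof of the main results}\label{app}

\subsection{Preliminary knowledge}

We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The positive constants $c,C$ may change from line to line. An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. A quantity is $o(1)$ w.o.p.\ if, for each fixed $\epsilon>0$, its size is at most $\epsilon$ w.o.p. Matrix remainders are in spectral norm unless stated otherwise.

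We use three standard facts. For the first two, see \cite{Ve}; the second is the Hanson--Wright inequality combined with a net of the unit sphere. The third is the edge behavior of Fisher matrices \cite{Wa,BS}.

\begin{itemize}
\item[(F1)] A standard Gaussian $q\times n$ matrix with $q\le(1-c)n$ has all singular values in $[c'\sqrt n,3\sqrt n]$ w.o.p., for some $c'>0$. A function of a standard Gaussian matrix that is $Cn^{-1/2}$-Lipschitz in $\|\cdot\|_F$ is within $o(1)$ of its median w.o.p.
\item[(F2)] Let $U$ have $O(n)$ rows and $q\le n$ independent centered Gaussian columns, whose covariance matrices have bounded norm. For deterministic symmetric $A$, w.o.p.
\[
\|U^TAU-\E U^TAU\|\le C\|A\|\sqrt{n(q+\log^2n)}.
\]
\item[(F3)] Let $\Xi_i$ be independent standard Gaussian $p\times n_i$ matrices. Under Condition \ref{c2}, all eigenvalues $x$ of $(\Xi_1\Xi_1^T+\Xi_2\Xi_2^T)^{-1}\Xi_2\Xi_2^T$ satisfy
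\[
|x-\pi_1\gamma-\pi_2\kappa|\le2\sqrt{\pi_1\pi_2\gamma\kappa}+o_P(1).
\]
\end{itemize}

Let $X$ be a $p\times n$ matrix with independent centered Gaussian columns $X_j$, of which $n_i$ have covariance $\Sigma_i=\diag(d_i(\theta_a))$. Let $\Omega(u)$ be the $n\times n$ diagonal matrix with entry $w_i(u)$ at the columns of class $i$. Define
\[
A(u)=X\Omega X^T,\qquad M(u)=\kappa p\,A^{-1},\qquad
\mathcal B(u)=\Omega-\Omega X^TA^{-1}X\Omega .
\]
Let $b_i(u)$ be $n^{-1}$ times the sum of the class-$i$ diagonal entries of $\mathcal B(u)$.

\begin{lem}\label{l:pos}
Under Conditions \ref{c1}--\ref{c3}, for $u,u'\in\U$ we have, in probability,
\begin{gather}
\tr A(u)^{-1}\to\frac1\kappa,\qquad b_i(u)\to\pi_i\kappa\{1-\kappa d_i(u)\},\qquad
\frac1p\tr M(u)M(u')\to\frac{K(u,u')}\kappa,\label{traces}\\
p^{-1/2}\tr\{(\Sigma_2-\Sigma_1)M(u)\}\to g(u).\label{shift}
\end{gather}
The same holds if the two weights are changed by deterministic $o(1)$ terms.
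\end{lem}

\begin{proof}
This is the usual leave-one-out calculation, and $o(1)$ changes of the weights affect none of its steps. Let $e=\tr A^{-1}$ and $A_j=A-\Omega_{jj}X_jX_j^T$. Primes denote quantities evaluated at $u'$. By (F1), the inverses of all these matrices have norm $O(1/n)$ w.o.p. Since $\sum_a|\theta_a|=o(n)$, (F2) gives, uniformly in $j$,
\[
X_j^TA_j^{-1}X_j=e+o(1),\qquad nX_j^TA_j'^{-1}A_j^{-1}X_j=n\tr(A'^{-1}A^{-1})+o(1).
\]
The identity $p=\sum_j\Omega_{jj}X_j^TA^{-1}X_j$ and the Sherman--Morrison formula yield
\[
\gamma=\sum_i\frac{\pi_iw_ie}{1+w_ie}+o(1).
\]
The sum is strictly increasing in $e$. As $1+w_i/\kappa=1/(\kappa d_i)$, it equals $\gamma$ at $e=1/\kappa$. Hence $e\to1/\kappa$, and $b_i=\pi_iw_i/(1+w_ie)+o(1)$ has the stated limit. In the same way, $\tr A'^{-1}=\sum_j\Omega_{jj}X_j^TA'^{-1}A^{-1}X_j$ gives
\[
\frac1\kappa=n\tr(A'^{-1}A^{-1})\,\kappa^2\sum_i\pi_i\{1-\kappa d_i(u)\}d_i(u')+o(1).
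\]
Together with \eqref{ident}, this proves \eqref{traces}.

Let $U_a^T$ be row $a$ of $X$, and let $\mathcal B_{(a)}$ be $\mathcal B$ computed without that row. Then $1/(A^{-1})_{aa}=U_a^T\mathcal B_{(a)}U_a$, and $\mathcal B_{(a)}-\mathcal B$ has rank one and bounded norm. By (F2), uniformly in $a$,
\[
M_{aa}=K_p(\theta_a)+O(n^{-1/2}\log n),\qquad K_p(\theta)=\frac{\kappa p/n}{b_1d_1(\theta)+b_2d_2(\theta)}.
\]
The remainders contribute $O(p^{-1/4}\log n)$ to \eqref{shift}. The main terms contribute
\[
K_p(0)\,\tau_{1,p}+p^{-1/2}\sum_a\theta_a^2\,\frac{K_p(\theta_a)-K_p(0)}{\theta_a}.
\]
By \eqref{ident} and \eqref{traces}, $K_p(0)\to1$, and the difference quotient converges uniformly to $uK(u,\theta)/\theta_*^2$. Remark \ref{r1} now gives \eqref{shift}.
\end{proof}

The lower bound needs the whole subcritical range of $u$, where one weight may be negative.

\begin{lem}\label{l:sign}
Assume Condition \ref{c2}. Let $\I=[-\theta_0,\theta_0]$ with $0<\theta_0<\theta_*$. Suppose that $\theta_a\in\I$ for $a\le k=O(\sqrt p)$ and $\theta_a=0$ for $a>k$. Then w.o.p., uniformly in $u\in\I$,
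\[
A(u)\succeq cnI,\qquad\tr A(u)^{-1}=1/\kappa+o(1).
\]
The last limit in \eqref{traces} holds in probability, uniformly on $\I^2$. These conclusions survive uniform $o(1)$ changes of the weights.
\end{lem}

\begin{proof}
First let $k=0$, so that $X$ is standard Gaussian. For $x$ in the limiting interval of (F3),
\[
w_1(1-x)+w_2x=\frac{\gamma+u(\pi_1\gamma+\pi_2\kappa-x)+\kappa\pi_1\pi_2u^2}{d_1d_2}
\ge\frac{\gamma(1-|u|/\theta_*)^2}{d_1d_2}.
\]
By (F1) and (F3), $\inf_\I\lambda_{\min}(A)/n\ge2c$ with probability tending to one. This function of $X$ is $Cn^{-1/2}$-Lipschitz on $\{\|X\|\le3\sqrt n\}$. Applying (F1) to a Lipschitz extension shows that it is at least $c$ w.o.p.

On this event, $A^{-1}$ is analytic and $O(1/n)$ in a fixed complex neighborhood of $\I$. Lemma \ref{l:pos} gives \eqref{traces} for real $u,u'$ near zero. Vitali's theorem, applied along almost surely convergent subsequences, extends these limits uniformly to $\I$. The suprema over $\I$ of the errors in the first two limits are $Cn^{-1/2}$-Lipschitz on the same event. They are therefore $o(1)$ w.o.p.

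For general $k$, let $U^T$ be the first $k$ rows of $X$. Use the subscript $0$ for matrices built from the remaining rows, to which the case just proved applies. The Schur complement of $A_0$ in $A$ is $U^T\mathcal B_0U$. By (F2), a polynomial net of $\I$, and \eqref{ident}, w.o.p.
\[
n^{-1}U^T\mathcal B_0(u)U=\kappa\gamma\diag(1-u\theta_a/\theta_*^2)+o(1)\succeq cI
\]
uniformly on $\I$. The triangular factors in the block factorization of $A$ and their inverses are bounded, so $A\succeq cnI$. Also, $A^{-1}-(0\oplus A_0^{-1})$ has rank at most $k$ and norm $O(1/n)$, so the trace limits carry over. Finally, an $o(1)$ change of the weights changes $A^{-1}$ by $o(1/n)$.
\end{proof}

\subsection{Proof of Theorem \ref{t:clt}}

Work in standard coordinates. The matrices $S_1,S_2$ are independent scaled Wishart matrices. Hence
\[
\xi_u(z)=p^{-1/2}(z-\bar x)^TM(u)(z-\bar x),
\]
with $M(u)$ as in Lemma \ref{l:pos} for sample sizes $n_i-2r-1$ and weights $w_i(u)+o(1)$. If $z$ is in class $i$, then $\|\mu_i-\bar x\|=O_P(1)$. Replacing $\bar x$ by $\mu_i$ therefore changes $\xi_u$ by $o_P(1)$ in conditional $L^4$.

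Subtract $p^{-1/2}\tr\Sigma_1M(u)$. The conditional mean is then $0$ in class 1, and it tends to $g(u)$ in class 2 by \eqref{shift}. The conditional covariances $2p^{-1}\tr\{\Sigma_iM(u)\Sigma_iM(u')\}$ tend to $2K(u,u')/\kappa$, by \eqref{traces} and $\sum_a|\theta_a|=o(p)$. Every centered linear combination is a weighted sum of independent centered $\chi_1^2$ variables with weights $O_P(p^{-1/2})$ and bounded variance. Its cumulants of order three and higher tend to zero. \qed

\subsection{Proof of Proposition \ref{p:up}}

Hoeffding's inequality on the validation data gives
\[
R(\hat\varphi)\le\min_{0\le L\le r}R(\varphi_L)+C\sqrt{(\log r)/r}.
\]
By passing to subsequences, we may assume that $\delta\to\infty$ or that $\delta=O(1)$.

In the first case, use standard coordinates. The eigenvalues of $S_1+S_2$ lie in $[c,C]$ w.o.p., and both sample means have error $O_P(1)$. The statistic defining $\varphi_0$ thus has a conditional mean of the correct sign and of size at least $c\delta^2-O_P(\delta)$. Its conditional standard deviation is $O_P(\delta)$. Hence $R(\varphi_0)\to0$.

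In the second case, fix $L$ and choose $u_j$ with $\alpha(u_j)=\alpha_j$. The function $K$ is the reproducing kernel of the Hilbert space of power series $f(u)=\sum_{\ell\ge0}f_\ell u^\ell$ with $\|f\|^2=\sum_\ell\theta_*^{2\ell}f_\ell^2$. This space contains the polynomials, so $K_L$ is nonsingular. By Theorem \ref{t:clt} and Chebyshev's inequality, the calibration means and covariance matrix of the centered features are consistent. Shifting and rescaling the features does not change Fisher's rule, and convergence to a nondegenerate normal law is uniform over half-spaces. Therefore
\[
R(\varphi_L)\to\Phi(-\Delta_L/2),\qquad\Delta_L^2=\frac\kappa2\,g_L^TK_L^{-1}g_L .
\]

It remains to show that $\sup_L\Delta_L\ge\Delta$. The number $g_L^TK_L^{-1}g_L$ is the least squared norm of a function that agrees with $g$ at $u_1,\dots,u_L$. If these numbers are unbounded, there is nothing to prove. Otherwise, a weak limit $f$ of the minimizers agrees with $g$ on a dense subset of $\U$, and hence on $\U$. Expanding $g$ at zero gives $f_\ell=\tau_{\ell+1}/\theta_*^{2\ell}$. Thus $\Delta^2=\frac\kappa2\|f\|^2\le\sup_L\Delta_L^2$. \qed

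\subsection{Proof of Proposition \ref{p:low}}

We may assume $k\ge1$ and $\theta_0>0$. Set both means to zero, and let $\I=[-\theta_0,\theta_0]$. We identify a classifier with its probability of choosing class 2. The proof has seven steps.

\begin{itemize}\item\textbf{Step 1.} The prior.\end{itemize}

Let $m=\lfloor n^{7/8}\rfloor$, and let $N$ be the least integer with $\pi_iN\ge n_i+m+1$ for $i=1,2$. Then $N/n\to1$ and $\gamma_N:=p/N\to\gamma$. Fix $\beta>0$ so large that
\[
f_t(u):=\frac{(1+\beta)d_t(u)-1}\beta=1+(t-1-\pi_2)\frac{1+\beta}\beta\,u
\]
is positive on $[1,2]\times\I$. Define
\[
\varrho=\frac{\beta+\gamma_N}{(1+\beta)\gamma_N},\qquad\bar G_j=N-\varrho j,\qquad
v_j=\frac{(\varrho-1)N}{\bar G_j^2}\qquad(0\le j\le p).
\]
We have $\varrho-1\asymp1$, $\bar G_j\asymp N$ and $v_j\asymp1/N$. Comparison with an integral gives
\begin{equation}\label{vsum}
\sum_{i=1}^jv_i=\frac{(\varrho-1)j}{\bar G_j}+O(1/N),
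\end{equation}
which equals $\beta+O(1/N)$ at $j=p$.

Let $B$ be a $p\times k$ matrix with independent entries $B_{ja}\sim N(0,v_j)$. A column of type $t\in[1,2]$ is a standard Gaussian vector plus $B$ times an independent factor vector with law $N(0,\diag f_t(\vartheta_a))$. Given $B$, its covariance matrix is
\[
\Sigma_t=I+B\diag(f_t(\vartheta_a))B^T.
\]
Types 1 and 2 are the two classes. Here $\Sigma=I+BB^T$. Apart from $p-k$ zeros, the $\theta_a$ are the eigenvalues of
\[
\tfrac{1+\beta}\beta\,J^{1/2}\diag(\vartheta_a)J^{1/2},\qquad J=B^TB(I+B^TB)^{-1}.
\]
By (F2), $B^TB=\beta I+O(N^{-1/4})$ w.o.p. Weyl's inequality then shows that the pair belongs to $\mathcal H_p$ w.o.p.

\begin{itemize}\item\textbf{Step 2.} Reduction to a conditional score.\end{itemize}

Let $\mathcal T$ be the group of lower triangular $p\times p$ matrices with positive diagonal. Multiplying all observations by an element of $\mathcal T$ preserves $\mathcal H_p$. The group is solvable and hence amenable. By Reiter's property \cite{Pa}, for fixed $p$ there are random elements $T_1,T_2,\dots$ of $\mathcal T$ such that, for every $L\in\mathcal T$, the total variation distance between $T_iL$ and $T_i$ tends to zero.

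Collect the training data and $z$ in a matrix $W^\circ$. Gram--Schmidt orthonormalization of its rows gives $W^\circ=LQ^\circ$ with $L\in\mathcal T$. Take the $T_i$ independent of $W^\circ$. For any classifier $\varphi$ and either label of $z$, dominated convergence gives $\E\varphi(T_iW^\circ)-\E\varphi(T_iQ^\circ)\to0$. Choose $i$ so that both differences are at most $1/p$ in size. Put
\[
\tilde\varphi=\E[\varphi(T_iQ^\circ)\mid Q^\circ],\qquad h(t)=\E\tilde\varphi\quad\text{when $z$ has type $t$}.
\]
A maximal risk is at least an average risk, so
\begin{equation}\label{reduce}
\sup_{\mathcal H_p}R(\varphi)\ge\tfrac12\{1-h(2)+h(1)\}-o(1),
\end{equation}
where the remainder does not depend on $\varphi$.

Fix $t$; all estimates below are uniform in $t$. Enlarge $W^\circ$ to a $p\times N$ matrix $W$ by adding columns that are independent given $B$. Choose them so that $W$ has $m$ columns of type $t$, including $z$, a further $\lfloor\pi_2N-(t-1)m\rfloor$ columns of type 2, and all other columns of type 1. The choice of $N$ makes this possible. Then
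\[
W=\Xi+BV,
\]
where $\Xi$ is standard Gaussian and $\Xi,B,V$ are independent. The rows of the $k\times N$ matrix $V$, written as column vectors $V_a$, are independent with laws $N(0,F(\vartheta_a))$. Here $F(u)$ is the diagonal matrix with entry $f_{t'}(u)$ at each column of type $t'$. Our choice of types ensures that $\tr F(u)=N+O(1)$.

Let $Q$, with rows $q_1^T,\dots,q_p^T$, be the Gram--Schmidt orthonormalization of $W$, and write $\av\cdot=\E[\,\cdot\mid Q]$. Orthonormalizing the rows of the relevant submatrix of $Q$ recovers $Q^\circ$. So $\tilde\varphi$ is a function of $Q$. Differentiating the density of the factor vector of $z$ in $t$ gives
\begin{equation}\label{score}
h'(t)=\E[\tilde\varphi\zeta]=\E[\tilde\varphi\av\zeta],\qquad
\zeta=\sum_a\eta(\vartheta_a)\{V_{az}^2-f_t(\vartheta_a)\},\qquad
\eta(u)=\frac{(1+\beta)u}{2\beta f_t(u)^2},
\end{equation}
where the index $z$ denotes the column of the new observation. We will show that $\av\zeta$ is asymptotically $N(0,\Delta_\nu^2)$.

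\begin{itemize}\item\textbf{Step 3.} The likelihood of $V$.\end{itemize}

Put $\Pi_j=I-\sum_{i\le j}q_iq_i^T$ and $G_j=V\Pi_jV^T$. We first show that, w.o.p.,
\begin{equation}\label{gram}
\max_{0\le j\le p}\|G_j-\bar G_jI\|\le CN^{3/4}.
\end{equation}
For $j=0$ this is (F2). For $j\ge1$, let the subscript $[j]$ select the first $j$ rows. Invert the Gram matrix of the rows of $V$ and $W_{[j]}$ blockwise in the two possible orders. This gives
\[
G_j^{-1}=G_0^{-1}+\hat B^T\mathcal S^{-1}\hat B,\qquad
\hat B=B_{[j]}+\Gamma G_0^{-1/2},
\]
where $\Gamma=\Xi_{[j]}V^TG_0^{-1/2}$ and $\mathcal S=\Xi_{[j]}(I-V^TG_0^{-1}V)\Xi_{[j]}^T$. The matrix $\Gamma$ is standard Gaussian, and $\mathcal S$ is standard Wishart with $N-k$ degrees of freedom. They are independent of each other and of $(B,V)$.

W.o.p., $\hat B=B_{[j]}+N^{-1/2}\Gamma+O(N^{-1/4})$ and $\|\mathcal S^{-1}\|\le C/N$. Each $1/(\mathcal S^{-1})_{ii}$ has the $\chi^2_{N-k-j+1}$ law. Thus (F2) and \eqref{vsum} give
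\[
G_j^{-1}=\Big\{\frac1N+\frac1{N-j}\sum_{i=1}^j\Big(v_i+\frac1N\Big)\Big\}I+O(N^{-5/4})
=\bar G_j^{-1}I+O(N^{-5/4}).
\]
This proves \eqref{gram}.

Now integrate out $B$. Given $V$, the rows of $W$ are independent with laws $N(0,I+v_jV^TV)$. The direction of a $d$-dimensional $N(0,C)$ vector has density $(\det C)^{-1/2}(q^TC^{-1}q)^{-d/2}$ with respect to the uniform law. Moreover, $q^TC^{-1}q\cdot\det C$ is the determinant of $C$ compressed to $q^\perp$. Apply these facts to $q_j$ in the range of $\Pi_{j-1}$. The log-density of $Q$ given $V$ is
\[
\mathcal L(V)=\frac12\sum_{j=1}^p\big\{(N-j)\log\det(I+v_jG_{j-1})-(N-j+1)\log\det(I+v_jG_j)\big\}.
\]
Its gradient is $\nabla\mathcal L=\sum_{j=0}^pH_jV\Pi_j$, where
\[
H_j=(N-j-1)(G_j+v_{j+1}^{-1}I)^{-1}\mathbf 1_{j<p}-(N-j+1)(G_j+v_j^{-1}I)^{-1}\mathbf 1_{j>0}.
\]

The variances $v_j$ were chosen to make the interior terms nearly cancel. Indeed,
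\[
\bar G_j+v_j^{-1}=\frac{\varrho\,\bar G_j(N-j)}{(\varrho-1)N},\qquad
(N-j+1)(v_j^{-1}-v_{j+1}^{-1})=2(\bar G_j+v_j^{-1})+O(1).
\]
For $0<j<p$ it follows that
\[
H_j=\{2(\bar G_jI-G_j)+O(1)\}(G_j+v_j^{-1}I)^{-1}(G_j+v_{j+1}^{-1}I)^{-1}.
\]
For the end terms, let $\chi=\beta(1+\beta)/(\beta+\gamma_N)$. If $G_j$ is replaced by $\bar G_jI$, then $H_0$ becomes $(\chi-\beta)I+O(1/N)$ and $H_p$ becomes $-\chi I+O(1/N)$. All the inverses above have norm at most $C/N$, whatever $V$ is. Writing $P=I-\Pi_p=W^T(WW^T)^{-1}W$, we conclude that
\begin{equation}\label{grad}
\nabla\mathcal L=V(\chi P-\beta I)+\sum_{j=0}^pE_jV\Pi_j,\qquad\|E_j\|\le\epsilon_j\Upsilon,\qquad\sum_{j=0}^p\epsilon_j\le C.
\end{equation}
Here the $E_j$ are symmetric, the $\epsilon_j$ are deterministic, and $\Upsilon=N^{-1}(1+\max_j\|G_j-\bar G_jI\|)$. By \eqref{gram}, $\Upsilon\le CN^{-1/4}$ w.o.p.

\begin{itemize}\item\textbf{Step 4.} A candidate for the posterior covariance.\end{itemize}

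The leading term of \eqref{grad} suggests approximating $\av{V_aV_a^T}$ by $\Psi(\vartheta_a)$, where
\[
\Psi(u)=\{\Lambda(u)-\chi P\}^{-1},\qquad\Lambda(u)=F(u)^{-1}+\beta I.
\]
At a column of type $t'$, the entry of $\Lambda$ is $(1+\beta)d_{t'}/f_{t'}$. The corresponding entry of $\beta(1+\beta)(\chi^{-1}I-\Lambda^{-1})$ is
\[
\tilde w_{t'}=1/d_{t'}-(1-\gamma_N)=w_{t'}+o(1).
\]
Woodbury's formula therefore gives
\begin{equation}\label{wood}
\Psi=\Lambda^{-1}+\beta(1+\beta)\Lambda^{-1}W^T\tilde A^{-1}W\Lambda^{-1},\qquad\tilde A=W\diag(\tilde w)W^T,
\end{equation}
whenever $\tilde A$ is invertible.

This expression is unchanged when $W$ is multiplied on the left by an invertible matrix. So, given $B$, we may evaluate it in standard coordinates. Let $Z$ be the block of the $m$ columns of type $t$, and write $\tilde A=A+\tilde w_tZZ^T$. By Step 1, Lemma \ref{l:sign} applies to $A$, with a slightly larger $\theta_0$. Given $B$, the matrices $Z$ and $A$ are independent. By (F2) and a polynomial net, w.o.p.\ and uniformly on $\I$,
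\begin{equation}\label{Y}
Y:=Z^TA^{-1}Z=eI+O(\sqrt{m/N}),\qquad e=e(u):=\tr(\Sigma_tA^{-1})=1/\kappa+o(1).
\end{equation}
Since $1+\tilde w_te=1/(\kappa d_t)+o(1)$, the matrix $I+\tilde w_tY$ has a bounded inverse. Another use of Woodbury's formula shows that $\tilde A$ is invertible with $\|\tilde A^{-1}\|\le C/N$. As $\partial_u\Psi=-\Psi(\partial_u\Lambda)\Psi$, we obtain, w.o.p.,
\begin{gather}
\sup_{u\in\I}\big(\|\Psi\|+\|\partial_u\Psi\|\big)\le C,\label{Psib}\\
Z^T\tilde A^{-1}Z=Y(I+\tilde w_tY)^{-1}=\frac e{1+\tilde w_te}I+\frac{Y-eI}{(1+\tilde w_te)^2}+O(m/N).\label{block}
\end{gather}

\begin{itemize}\item\textbf{Step 5.} Accuracy of the candidate.\end{itemize}

We claim that for every function $\phi$ bounded in $C^1(\I)$, w.o.p.
\begin{equation}\label{key}
\Big\|\sum_a\phi(\vartheta_a)\big\{\av{V_aV_a^T}-\Psi(\vartheta_a)\big\}\Big\|_F\le CN^{3/4}.
\end{equation}
The posterior density of $V$ is proportional to $\exp\{\mathcal L(V)-\frac12\sum_aV_a^TF(\vartheta_a)^{-1}V_a\}$. The function $e^{\mathcal L}$ and its gradient grow polynomially in $V$, so we may integrate by parts in $V_a$. With \eqref{grad}, this gives the exact identity
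\begin{equation}\label{stein}
\av{V_aV_a^T}-\Psi(\vartheta_a)=\Psi(\vartheta_a)\sum_j\Pi_j\av{V^TE_j\mathbf e_a\mathbf e_a^TV},
\end{equation}
where $\mathbf e_a$ is the $a$th coordinate vector of $\mathbb R^k$. Write
\[
(\phi\Psi)(\vartheta_a)=(\phi\Psi)(-\theta_0)+\int_\I\partial_u(\phi\Psi)(u)\,\mathbf 1_{u<\vartheta_a}\,du .
\]
Multiply \eqref{stein} by $\phi(\vartheta_a)$, sum over $a$, and use \eqref{Psib}. The left side of \eqref{key} is then at most
\begin{equation}\label{sumj}
C\max_D\sum_j\|\av{V^TE_jDV}\|_F,
\end{equation}
where $D$ ranges over the diagonal $k\times k$ projections.

To bound this we use two replicas, as in spin glass theory. Let $E=E(V,Q)$ be any $k\times k$ matrix with $\|E\|\le\epsilon$. Let $(V',E')$ be an independent copy of $(V,E)$ given $Q$, and put $O=VV'^T$. Then
\begin{equation}\label{replica}
\|\av{V^TEV}\|_F^2=\av{\tr(EOE'^TO^T)}\le\epsilon^2\av{\|O\|_F^2}=\epsilon^2\|\av{V^TV}\|_F^2 .
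\end{equation}
Apply this to $E=E_jD\mathbf 1\{\Upsilon\le CN^{-1/4}\}$. The complementary event contributes at most $C\av{\Upsilon\|V\|_F^2\mathbf 1\{\Upsilon>CN^{-1/4}\}}$ to \eqref{sumj}. By the Cauchy--Schwarz inequality, the expectation of this term is smaller than every power of $1/N$. The term is therefore at most one w.o.p. Consequently, w.o.p.
\begin{equation}\label{self}
\text{left side of \eqref{key}}\ \le\ CN^{-1/4}\|\av{V^TV}\|_F+1 .
\end{equation}

Take $\phi=1$ first. Since $\sum_aV_aV_a^T=V^TV$ and $\|\sum_a\Psi(\vartheta_a)\|_F\le Ck\sqrt N\le CN$, we get
\[
\|\av{V^TV}\|_F\le CN+CN^{-1/4}\|\av{V^TV}\|_F.
\]
Hence $\|\av{V^TV}\|_F\le CN$. Substituting this in \eqref{self} proves \eqref{key}.

\begin{itemize}\item\textbf{Step 6.} The limit of $\av\zeta$.\end{itemize}

Let $\X$ be the $m\times m$ block of $\sum_a\eta(\vartheta_a)\{\av{V_aV_a^T}-F(\vartheta_a)\}$ indexed by the columns of $Z$. Then $\av\zeta=\X_{zz}$. The normalized trace $m^{-1}\tr\X$ is the conditional expectation of an average of $m$ independent copies of $\zeta$. Thus
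\begin{equation}\label{trX}
\E(m^{-1}\tr\X)^2\le Ck/m\to0.
\end{equation}

Use the superscript $\natural$ for the traceless part of an $m\times m$ matrix. On the columns of $Z$ we have $\eta\,\beta(1+\beta)\Lambda^{-2}=u/(2d_t^2)$. Define
\[
A_*=\sum_a\frac{u\,A(u)^{-1}}{2d_t^2(1+\tilde w_te)^2}\bigg|_{u=\vartheta_a}
=\frac\kappa{2p}\sum_a\{1+o(1)\}\,\vartheta_aM(\vartheta_a).
\]
Equations \eqref{wood}, \eqref{block} and \eqref{key} give, w.o.p.,
\begin{equation}\label{Xapprox}
\|(\X-Z^TA_*Z)^\natural\|_F\le C\big(N^{3/4}+km^{3/2}/N\big)=o(m).
\end{equation}
By \eqref{Y}, also $\|(Z^TA_*Z)^\natural\|_F\le Ckm/\sqrt N\le Cm$ w.o.p. All moments of $\|\X\|_F$ are polynomially bounded, so $\E\|\X^\natural\|_F^2\le Cm^2$.

Multiply the blocks of $\Xi$ and $V$ that correspond to $Z$ on the right by the same orthogonal matrix. This preserves the joint law, leaves $A_*$ fixed, and conjugates both $\X$ and $Z^TA_*Z$. A random symmetric $m\times m$ matrix $\mathcal Y$ with a conjugation invariant law satisfies
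\[
\E\big[(\mathcal Y^\natural_{zz})^2\ \big|\ \|\mathcal Y^\natural\|_F\big]=\frac{2\|\mathcal Y^\natural\|_F^2}{m(m+2)}.
\]
Apply this to $\X$ and to $\X-Z^TA_*Z$. With \eqref{trX} and \eqref{Xapprox}, we find that $\E\av\zeta^2\le C$ and
\[
\av\zeta=z^TA_*z-m^{-1}\tr(Z^TA_*Z)+o_P(1)=z^TA_*z-\tr(\Sigma_tA_*)+o_P(1).
\]
The last equality holds because $\|A_*\|_F=O_P(1)$ and, given $B$, the columns of $Z$ are independent of each other and of $A_*$.

We have $\|A_*\|=O_P(p^{-1/2})$, and $\Sigma_t-I$ has rank at most $k$ and bounded norm. Lemma \ref{l:sign} and \eqref{Dnu} give
\[
2\tr(\Sigma_tA_*)^2=\frac\kappa{2p}\sum_{a,b}\vartheta_a\vartheta_bK(\vartheta_a,\vartheta_b)+o_P(1)\to\Delta_\nu^2 .
\]
As in the proof of Theorem \ref{t:clt}, it follows that $\av\zeta$ converges in law to $N(0,\Delta_\nu^2)$. This holds along every sequence $t=t_p$, and the second moments are bounded. Hence the $L^1$ Wasserstein distance between the two laws is at most $\varepsilon_p$, for some positive sequence $\varepsilon_p\to0$ that depends on neither $t$ nor $\varphi$.

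\begin{itemize}\item\textbf{Step 7.} Integration along the path.\end{itemize}

Let $\iota(x)=\Phi'(\Phi^{-1}(x))$, with $\iota(0)=\iota(1)=0$. On an extended probability space, choose a standard normal $Z_0$ with $\E|\av\zeta-\Delta_\nu Z_0|\le\varepsilon_p$. Since $0\le\tilde\varphi\le1$, the Neyman--Pearson lemma gives $\E[\tilde\varphi Z_0]\le\iota(h(t))$. Thus \eqref{score} yields
\[
h'(t)\le\Delta_\nu\,\iota(h(t))+\varepsilon_p,\qquad 1\le t\le2.
\]
Integrating this inequality is analogous to the group privacy bound for Gaussian trade-off functions \cite{DRS}. Suppose that $s=h(2)-h(1)>0$. As $\iota$ is unimodal and symmetric about $1/2$,
\[
\int_{(1-s)/2}^{(1+s)/2}\frac{dx}{\Delta_\nu\iota(x)+\varepsilon_p}
\le\int_{h(1)}^{h(2)}\frac{dx}{\Delta_\nu\iota(x)+\varepsilon_p}\le1 .
\]
Since $(\Phi^{-1})'=1/\iota$, we obtain $s\le2\Phi(\Delta_\nu/2)-1+o(1)$, uniformly in $\varphi$. This bound is trivial if $s\le0$. Inserting it in \eqref{reduce} completes the proof. \qed

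\subsection{Proof of Theorem \ref{t:main}}

Fix $\epsilon\le1/2$. By Remark \ref{r1}, every sequence from $\mathcal N_p(\epsilon)$ has a subsequence that satisfies Condition \ref{c3}. Along it, the value of $\Delta^2$ is at least
\[
\frac\kappa2\sum_{\ell\le1/\epsilon}(|\tau_\ell|-\epsilon)_+^2\,\theta_*^{2-2\ell}.
\]
This expression increases to $\Delta^2$ as $\epsilon\downarrow0$. Proposition \ref{p:up} gives the upper bound.

For the lower bound we may assume $\Delta<\infty$. Then $\int\theta^{2\ell}d\omega=O(\theta_*^{2\ell})$, so $\omega$ is supported in $[-\theta_*,\theta_*]$. We approximate the spectrum by a subcritical one of rank $O(\sqrt p)$.

Take $\sigma\in(0,1)$ and small $\eta_1,\eta_2>0$. Push $\omega$ forward by $\theta\mapsto\sigma\theta$, move the mass of $(-\eta_1,\eta_1)$ to $\eta_1$, and divide by $\theta^2$. Call the resulting finite measure $\nu_0$, and put $a_0=\tau_1-\int\theta\,d\nu_0$. Obtain $\nu$ from $\nu_0$ by adding an atom of mass $|a_0|/\eta_2$ at $\eta_2\operatorname{sign}(a_0)$.

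The first moment of $\nu$ is $\tau_1$. Let $\eta_2\to0$ and then $\eta_1\to0$. For $\ell\ge2$, the $\ell$th moment of $\nu$ tends to $\sigma^{\ell-2}\tau_\ell$, and it is eventually bounded by $C(\sigma\theta_*)^\ell$ uniformly in $\ell$. By dominated convergence, $\Delta_\nu$ tends to a limit that is at most $\Delta$.

Given $\epsilon,\epsilon'>0$, we can therefore choose $\sigma,\eta_1,\eta_2$ so that $\Delta_\nu\le\Delta+\epsilon'$ and the first $\lfloor1/\epsilon\rfloor$ moments of $\nu$ are within $\epsilon/2$ of the $\tau_\ell$. The support of $\nu$ is a compact subset of $(-\theta_*,\theta_*)$, and it lies in the interior of the range allowed by Condition \ref{c1}. Discretize $\nu$ by $k=\lfloor\nu(\mathbb R)\sqrt p\rfloor$ points of its support. Then $\mathcal H_p\subset\mathcal N_p(\epsilon)$ for large $p$. Apply Proposition \ref{p:low} and let $\epsilon'\downarrow0$. \qed

\subsection{Proof of Theorem \ref{t:hard} and Corollary \ref{coro}}

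The Bayes error is at most the Hellinger affinity of the two classes, which is at most $\prod_a\{2\sqrt{\lambda_a}/(1+\lambda_a)\}^{1/2}$. Each factor is at most one, and at least $c\sqrt p$ factors are bounded away from one. So the Bayes error tends to zero uniformly.

Proposition \ref{p:up} applies to every sequence from $\mathcal H_p$. In case (i), Proposition \ref{p:low} gives the matching lower bound. Here $0<\Delta_\nu<\infty$, by $\tau_2>0$ and \eqref{Dnu}. In case (ii), $\tau_{2\ell}\ge\theta_*^{2\ell}\,\nu\{|\theta|\ge\theta_*\}$, so $\Delta_\nu=\infty$. This proves Theorem \ref{t:hard}.

The corollary is clear if $\Delta_\nu=\infty$, because $R^G>0$. Otherwise $\nu$ is supported in $[-\theta_*,\theta_*]$. Put $a_\ell=\pi_2^\ell-(-\pi_1)^\ell$. Since $\pi_i\theta_*<1$, summing geometric series gives
\[
T+\widetilde T=\int\theta\Big(\frac1{d_1(\theta)}-\frac1{d_2(\theta)}\Big)d\nu=\sum_{\ell\ge0}\tau_{\ell+1}a_\ell,
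\qquad
\sum_{\ell\ge0}\theta_*^{2\ell}a_\ell^2=\frac\kappa{1-c_1}+\frac\kappa{1-c_2}-2\kappa=\frac{\kappa\psi^2}2 .
\]
By the Cauchy--Schwarz inequality, $T+\widetilde T\le\psi\Delta_\nu$. Convexity of $\Phi(-x)$ on $x\ge0$ then yields
\[
R^G\ge\Phi\Big(-\frac{T+\widetilde T}{2\psi}\Big)\ge\Phi(-\Delta_\nu/2).
\]
Equality requires $\tau_{\ell+1}$ to be proportional to $\theta_*^{2\ell}a_\ell=(c_1/\kappa)^\ell-(-c_2/\kappa)^\ell$. Moments determine a compactly supported signed measure, so $\theta\,d\nu$ must then be carried by $\{c_1/\kappa,-c_2/\kappa\}$. These two points correspond to $\lambda=(1-c_1)^{-1}$ and $\lambda=1-c_2$. \qed

\end{document}
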